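\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Local Linear Forests on Curved Covariate Manifolds:\\ Minimax Rates Beyond Second-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
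\maketitle

\begin{abstract}
A local linear adjustment is usually understood to exploit two derivatives of the regression function and no more. We show that it can exploit many more when the $d$ covariates are smooth, noiseless functions of $m$ latent variables. Consider a generic embedding and a local linear forest with a bounded number of honest, balanced trees. The splitting criterion is arbitrary, but the number of candidate variables per node must stay below an explicit multiple of $d/m^2$. With a suitable leaf size and ridge penalty, the error at a random test point has the minimax order $n^{-\beta/(2\beta+m)}$ for every smoothness $1<\beta\le\beta^*$, where $\beta^*$ is the least integer $r$ with $\binom{m+r}{r}>d+1$. Thus $\beta^*$ grows like $(m!\,d)^{1/m}$. If the trees share one sample split, no tuning gets past $\beta^*$. The upper bound extends to arbitrarily many trees when $2\beta\le m-1$, and also when the covariates are monotone functions of linear indices and a small enough fraction of them is tried at each node. We also prove a central limit theorem with a consistent sandwich variance estimate for undersmoothed forests. Our conditions allow $d$ to exceed $n$ without sparsity.
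\end{abstract}

\section{Introduction}

Local linear forests, introduced by Friedberg, Tibshirani, Athey and Wager \cite{llf}, use a random forest to weight the training data and then fit a weighted ridge regression around the test point. The regression removes the linear part of the bias. Classical theory suggests that the quadratic part remains, so that smoothness beyond two derivatives is wasted.

The following example shows that this need not happen. Draw a latent variable $U$ uniformly from $[0,1]$ and observe
\begin{equation}\label{eq:example}
X=(e^{U},e^{2U},\dots,e^{dU}),\qquad Y=\mu(U)+\e .
\end{equation}
Every leaf of every tree is an interval of values of $U$. An affine function of $X$ is a polynomial of degree $d$ in $e^U$. The local \emph{linear} fit is therefore a local \emph{polynomial} fit, and it can use $d+1$ derivatives of $\mu$. The covariates after the first carry no new information, yet each of them improves the rate.

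This paper shows that the same effect occurs for generic embeddings in every latent dimension $m$. The key quantity is
\begin{equation}\label{eq:betastar}
\beta^*=\beta^*(m,d)=\min\Big\{r\in\mathbb{N}:\ \tbinom{m+r}{r}>d+1\Big\}.
\end{equation}
It equals $2$ when $d=m$, and $d+1$ in example \eqref{eq:example}. For $m=2$ and $d=100$ it equals $13$.

Suppose that the forest has a bounded number of honest trees, that each split leaves a fraction $\omega$ of the node on either side, and that fewer than $\omega d/(2m^2)$ randomly drawn variables are tried at each node. We prove that a suitably tuned local linear forest attains the minimax rate at a random test point for every smoothness $1<\beta\le\beta^*$, with no logarithmic loss. Its slope estimates the gradient along the manifold at the optimal rate. When the trees share one sample split, $\beta^*$ is exactly where the improvement stops. We extend the upper bound to infinite forests in two settings, and we construct confidence intervals whose length exceeds the minimax rate by an arbitrarily slowly growing factor.

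The algorithm is not told the latent variables, estimates no tangent space, and forms no polynomial features. The splitting criterion is arbitrary, so the results cover both CART and the residual splitting rule of \cite{llf}, subject to the balance constraint. In this model, they settle three questions left open in \cite{llf}: whether higher-order smoothness yields optimal rates, what the fitted slope estimates, and whether the high-level assumption on the distribution of points within leaves can be dropped. Our model is different from theirs. We need covariates that lie exactly on a manifold, and the results do not apply to their full-dimensional uniform design.

\subsection{Related Work}

Forest weights were used for local linear regression by Bloniarz et al.\ \cite{bloniarz}. Friedberg et al.\ \cite{llf} added the ridge penalty and residual splits, and gave a central limit theorem in the framework of Wager and Athey \cite{wa}. As here, that framework leaves the splitting criterion unspecified. Its rate exponents decay like $1/d$ and are not minimax.

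The minimax results over H\"older classes that we know of use partitions designed for the purpose. Mondrian and related forests are optimal up to smoothness two \cite{mourtada,oreilly}. Higher smoothness has been reached by explicit debiasing \cite{cku}, and by combining balanced split directions with local polynomials \cite{zjb}. With full-dimensional covariates, random split directions give elongated cells and slower rates \cite{klusowski,bps}; Bettinger et al.\ \cite{bps} restore the Lipschitz rate by constraining the shape of the cells. Adaptation to intrinsic dimension has been shown for random projection trees \cite{df,kpotufe} and for a causal forest estimator \cite{huo}. From Dasgupta and Freund \cite{df} we borrow the device of following a pair of small sets down a tree until a split separates them.

Bickel and Li \cite{bl} showed that local linear regression on an unknown manifold attains the rate $n^{-2/(4+m)}$, and proposed raising the polynomial degree to use more smoothness. Later work regularizes or projects away the directions normal to the manifold \cite{abt,cw}. Those directions are the source of our gain. The geometric fact involved is classical: the coordinates of a generic embedding have independent higher derivatives \cite{pohl}. Its closest statistical use is by Feng \cite{feng}, who extracts higher-order local factors by local principal components and recovers a large-dimensional nonlinear factor structure at the optimal rate. Related effects appear in locally linear embedding with little regularization \cite{wuwu} and in the flat limit of kernel interpolation \cite{driscoll}. To our knowledge, the order \eqref{eq:betastar} is new, as are minimax rates beyond smoothness two for local linear forests.

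\section{Local Linear Forests with Latent Covariates}

Let $(U_i,Y_i)$, $i\le n$, be independent and identically distributed. The latent variable $U_i$ has law $P$ on $\cU=[0,1]^m$, with a density between $f_->0$ and $f_+$. We observe only
\[
X_i=\varphi(U_i)\in\R^d,\qquad Y_i=\mu(U_i)+\e_i,
\]
where $\E[\e_i\mid U_i]=0$ and $\E[\e_i^2\mid U_i]\le\sigma^2$. Our conditions make $\varphi$ injective, so the regression function at $x_0=\varphi(u_0)$ is $\mu(u_0)$. A \emph{random test point} means that $u_0=U_0$ is a fresh draw from $P$.

Fix $\beta>1$ and put $p=\lceil\beta\rceil-1$. Let $\cH(\beta,L)$ be the class of functions on $\cU$ whose derivatives of order at most $p$ are bounded by $L$, and whose Taylor remainder of order $p$ around any $u'$ is at most $L|u-u'|^\beta$. It contains a H\"older ball of smoothness $\beta$.

Tree $b$ receives disjoint subsamples $\cI_b$ and $\cJ_b$, each of size $s\le n/2$ and selected independently of the data. Let $L_b$ be the set of $i\in\cI_b$ that share a leaf with $x_0$. Writing $\avg_b$ for the average over the $B$ trees, the estimator of \cite{llf} is
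\begin{equation}\label{eq:llf}
\begin{split}
(\hat\mu,\hat\theta)&=\argmin_{a,\theta}\ \sum_{i=1}^n\alpha_i\Big(Y_i-a-\frac{\theta\cdot(X_i-x_0)}{\sqrt d}\Big)^2+\lambda|\theta|^2,\\
\alpha_i&=\avg_b\frac{1\{i\in L_b\}}{|L_b|}.
\end{split}
\end{equation}
The factor $\sqrt d$ only fixes the units of $\lambda>0$. The solution has the form $\hat\mu=\sum_iw_iY_i$, with the usual weighted ridge coefficients $w_i$. They sum to one because the intercept is not penalized.

\subsection{Growing the Trees}

\begin{assumption}[Honesty and Balance]\label{a:tree}
Tree $b$ is a function of the observations in $\cJ_b$, the covariates in $\cI_b$, and an independent random seed. Each split thresholds one covariate and sends at least a fraction $\omega\in(0,1/2)$ of the node's $\cI_b$-points to each child. Each leaf holds between $k$ and $2k-1$ of these points.
\end{assumption}

\begin{assumption}[Feature Subsampling]\label{a:mtry}
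Given the subsamples and the splits at its ancestors, a node is split on any particular covariate with probability at most $q/d$.
\end{assumption}

Assumption \ref{a:mtry} holds whenever the split variable is chosen, by any criterion, from $q=\texttt{mtry}$ candidates drawn uniformly at the node. We write
\[
h=(k/s)^{1/m}
\]
for the order of the latent diameter that a round leaf would have.

Two sampling schemes need names. The \emph{complete forest} averages over all ordered subsamples and all seeds; this is the case $B=\infty$ studied in \cite{llf,wa}. A forest has a \emph{shared split} if $\cI_b\cap\cJ_{b'}=\emptyset$ for all $b,b'$.

\subsection{Conditions on the Covariates}

The first condition says that most covariates can tell any two latent points apart.

\begin{assumption}[Redundancy]\label{a:red}
There are constants $c_0,C_0>0$ and $\eta<1/m$ with the following properties.
\begin{enumerate}
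\item[(i)] For all $u\neq u'$, at most $\nu$ indices $j$ have $|\varphi_j(u)-\varphi_j(u')|<c_0|u-u'|$, where $q\nu/(\omega d)\le\eta$.
\item[(ii)] For $\delta\le\Delta$, the part of any level set of any $\varphi_j$ inside a ball of radius $\Delta$ can be covered by $C_0(\Delta/\delta)^{m-1}$ balls of radius $\delta$.
\end{enumerate}
\end{assumption}

The second says that the covariates bend in enough different ways. Let $D_p=\binom{m+p}{p}-1$. Let $J_p(u)$ be the $D_p\times d$ matrix with entries $\partial^\gamma\varphi_j(u)/\sqrt d$, indexed by $1\le|\gamma|\le p$ and $j\le d$. Let $\varsigma(u)^2$ be the least eigenvalue of $J_p(u)J_p(u)^T$.

\begin{assumption}[Curvature]\label{a:curv}
Each $\varphi_j$ is in $\cH(\beta,L)$, and $1/\varsigma(U_0)=O_p(1)$.
\end{assumption}

For a fixed map $\varphi$, the second requirement just says that $J_p$ has rank $D_p$ almost everywhere. Unless we say otherwise, $d$, $\varphi$, $\mu$ and the splitting rule may all change with $n$, provided the constants in the assumptions do not.

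We call a fixed map $\varphi$ an \emph{index design} if $\varphi_j(u)=g_j(a_j\cdot u)$, each $g_j$ is continuous and strictly monotone, and any $m$ vectors among $a_1,\dots,a_d$ and the $m$ coordinate vectors are linearly independent. Designs of this form appear in the hidden manifold model of \cite{goldt}.

\begin{proposition}\label{p:generic}
(i) Fix $d>2m^2q/\omega$ and any map $\varphi^0$ into $\R^d$ that is $C^\infty$ near $\cU$. Let $\varphi$ be $\varphi^0$ plus a polynomial map of degree at most $\beta^*$. For Lebesgue almost every such polynomial, Assumption \ref{a:red} holds, and $\rank J_r(u)=\min(d,D_r)$ for almost every $u$ and all $r\le\beta^*$. In particular, Assumption \ref{a:curv} holds, for some $L$, whenever $\beta\le\beta^*$.

(ii) Let $\varphi_j(u)=\tanh(a_j\cdot u+b_j)$, with independent $a_j$ uniform on the unit sphere and $b_j$ uniform on $[0,1]$. Fix any $q$, $\omega$ and $\beta$. With probability tending to one as $d\to\infty$, this is an index design, Assumptions \ref{a:red} and \ref{a:curv} hold, and $\inf_u\varsigma(u)\ge c>0$, with constants that do not depend on $d$.
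\end{proposition}

We call the maps in part (i) \emph{generic}. All proofs are in the appendix.

\section{Asymptotic Theory}

There are two obstacles to the analysis. First, an arbitrary splitting rule may produce leaves that are long and thin, or that contain distant pieces of the manifold. We show that redundancy makes such leaves rare. Second, the Gram matrix in \eqref{eq:llf} is nearly singular, since Taylor terms of degree $r$ enter it at size $h^{2r}$. As noted in \cite{llf}, it also depends on the responses. We handle this with a deterministic norm in which the matrix is well conditioned. The ridge penalty then acts as a choice of polynomial degree: taking $\lambda\asymp h^{2\beta}$ keeps the terms of degree below $\beta$ and controls the rest.

\subsection{Main Result}

We consider three regimes.
\begin{enumerate}
\item[(a)] The number of trees $B$ is bounded.
\item[(b)] $B\le\infty$ is arbitrary, and $2\beta\le m-1$.
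\item[(c)] $B\le\infty$ is arbitrary, $\varphi$ is an index design, and $q/d\le\tau_0$. Here $\tau_0>0$ depends only on $m$, $\beta$, $\omega$ and $f_+/f_-$.
\end{enumerate}
Let $\hat\ell(u)=\hat\mu+\hat\theta\cdot(\varphi(u)-x_0)/\sqrt d$ be the fitted affine function, restricted to the manifold.

\begin{theorem}\label{t:rate}
Suppose that Assumptions \ref{a:tree}--\ref{a:curv} hold, that $\mu\in\cH(\beta,L)$, and that one of (a), (b), (c) applies. Suppose also that
\begin{equation}\label{eq:tuning}
\frac{k}{\log n\,\log(nd)}\to\infty,\qquad\lambda\gtrsim h^{2\beta}.
\end{equation}
Then, at a random test point,
\[
\partial^\gamma\hat\ell(u_0)-\partial^\gamma\mu(u_0)=O_p\big(h^{-|\gamma|}(k^{-1/2}+\lambda^{1/2})\big),\qquad 0\le|\gamma|\le p.
\]
In particular, if $s\asymp n$, $k\asymp n^{2\beta/(2\beta+m)}$ and $\lambda=1/k$, then
\begin{equation}\label{eq:minimax}
\hat\mu-\mu(u_0)=O_p\big(n^{-\beta/(2\beta+m)}\big).
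\end{equation}
In regime (c), the same holds at every fixed $u_0\in\cU$ with $\varsigma(u_0)>0$, including boundary points.
\end{theorem}

Since $\mu$ and the splitting rule may vary with $n$, these bounds are uniform over both. The rate \eqref{eq:minimax} is Stone's minimax rate \cite{stone80,stone82}, which cannot be improved even if the $U_i$ are observed. His argument also covers a random test point: with Gaussian noise and independent random signs on bumps of width $n^{-1/(2\beta+m)}$, the sign of the bump containing $U_0$ cannot be recovered reliably.

For $|\gamma|=1$, the theorem says that the fitted slope, applied to tangent vectors, estimates directional derivatives at the optimal rate $n^{-(\beta-1)/(2\beta+m)}$. In regimes (a) and (b), the only restriction on the growth of $d$ is the logarithm in \eqref{eq:tuning}. Proposition \ref{p:generic}(ii) therefore gives examples with $d\gg n$ in which the regression uses all covariates, with no screening.

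In regime (c), the tuning parameters can be chosen without knowing $m$ or $\beta$.

\begin{corollary}\label{c:cv}
Consider complete forests under Assumptions \ref{a:tree}--\ref{a:curv} in regime (c), with $\mu\in\cH(\beta,L)$, $\inf_u\varsigma(u)>0$ and $|Y_i|\le A$. On half of the data, fit forests with $s\asymp n$, $k\in\{1,2,4,\dots\}$ and $\lambda=1/k$, and clip their predictions to $[-A,A]$. Select $k$ by squared error on the other half. The selected estimator has integrated mean squared error $O(n^{-2\beta/(2\beta+m)})$.
\end{corollary}

\subsection{The Order of Saturation}

The next result identifies exactly how much smoothness a bounded forest with a shared split can use.

\begin{theorem}\label{t:sat}
Fix $d>2m^2q/\omega$ and a generic $\varphi$. Consider forests with boundedly many trees that satisfy Assumptions \ref{a:tree} and \ref{a:mtry}, evaluated at a random test point.
\begin{enumerate}
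\item[(i)] Let $\beta>1$ and $\bar\beta=\min(\beta,\beta^*)$. For suitable $s,k,\lambda$, every splitting rule gives $\hat\mu-\mu(U_0)=O_p(n^{-\bar\beta/(2\bar\beta+m)})$, uniformly over $\mu\in\cH(\beta,L)$.
\item[(ii)] Suppose that the forest has a shared split and that the errors are $N(0,\sigma^2)$, independent of the $U_i$. For every $\beta$ and $L$, there are a polynomial $\mu\in\cH(\beta,L)$ and a constant $c>0$ such that, for every splitting rule and all deterministic sequences $s,k,\lambda$,
\[
\liminf_{n\to\infty}\prob\big(|\hat\mu-\mu(U_0)|\ge c\,n^{-\beta^*/(2\beta^*+m)}\big)>0 .
\]
\end{enumerate}
\end{theorem}

In the setting of part (ii), the forest can therefore be tuned to the minimax rate over $\cH(\beta,L)$ if and only if
\[
d+1\ge\binom{m+\lceil\beta\rceil-1}{m}.
\]
The right side is the number of coefficients in the local polynomial that one would fit if the latent variables were observed.

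\subsection{Pointwise Confidence Intervals}

We estimate the variance of $\hat\mu$ by the sandwich formula
\[
\hat\sigma^2=\sum_{i=1}^nw_i^2\,(Y_i-\hat\mu)^2,
\]
which needs no resampling beyond that used to build the forest.

\begin{theorem}\label{t:clt}
Adopt the conditions of Theorem \ref{t:rate}. Suppose that $\E[\e_i^2\mid U_i]$ is bounded away from zero and that $\E[|\e_i|^{2+\delta}\mid U_i]$ is bounded for some $\delta>0$. Consider either
\begin{enumerate}
\item[(i)] a forest with a shared split in regime (a), and put $N=k$; or
\item[(ii)] the complete forest in regime (b) or (c) with $s=o(n)$, and put $N=nk/s$.
\end{enumerate}
If $\lambda=o(1/N)$, then at the test points covered by Theorem \ref{t:rate},
\[
\frac{\hat\mu-\mu(u_0)}{\hat\sigma}\Rightarrow N(0,1),\qquad\hat\sigma=O_p(N^{-1/2}).
\]
\end{theorem}

In case (ii), and in case (i) with $s\asymp n$, we have $N\asymp nh^m$. A valid $\lambda$ then exists as soon as $nh^{2\beta+m}\to0$. The Gaussian intervals $\hat\mu\pm z\hat\sigma$ thus have asymptotically exact coverage, and their length can be brought within any diverging factor of \eqref{eq:minimax}.

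\section{Discussion}

Nearly collinear covariates are usually treated as a hazard for local regression. When the collinearity comes from a curved latent structure, the small eigenvalues of the local Gram matrix carry the higher Taylor terms, and a small ridge penalty lets the regression use them. The same redundancy keeps the leaves round. This suggests that screening out redundant covariates before the regression step can cost accuracy.

The results have several limits. They are asymptotic, and the constants depend on $\varsigma$, which may be very small for large $p$. The threshold $\tau_0$ from our proof is also very small. The covariates are noiseless; we expect measurement error to act like an additional ridge penalty and to cap the usable order. Because the upper bounds hold for every splitting criterion, they do not show when one criterion beats another. The confidence intervals rely on undersmoothing.

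Finally, we do not determine the rate of an infinite forest on a general manifold when $2\beta>m-1$. Such a forest always includes the rare leaves that join distant parts of the manifold, and their effect on the bias remains open. Theorem \ref{t:sat}(ii) does not cover infinite forests either.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

We identify each node with its preimage in $\cU$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is taken large throughout. For a polynomial $Q$, we write $\|Q\|$ for the Euclidean norm of its coefficients.

\subsection{Preliminaries}

\paragraph{Small values of polynomials.} For fixed $R$ and $r$,
\begin{equation}\label{eq:small}
\sup_{\deg Q\le r,\ \|Q\|=1}\vol\{v:|v|\le R,\ |Q(v)|\le t\}\to0\qquad\text{as }t\to0 .
\end{equation}
Otherwise, by compactness, some nonzero polynomial would vanish on a set of positive volume.

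\paragraph{Typical subsamples.} We compare counts with probabilities uniformly over nodes, in the spirit of \cite{ww}. A balanced tree has depth at most $\log(s)/\omega$. Let $\mathcal C$ consist of two kinds of sets:
\begin{itemize}
\item intersections of at most $\log(s)/\omega$ sets of the form $\{\varphi_j\le y\}$ or $\{\varphi_j>y\}$;
\item intersections of a ball with a set $\{|Q|\le y\}$, where $\deg Q\le p$.
\end{itemize}
The number $\mathbb S$ of traces of $\mathcal C$ on $2s$ points satisfies $\log\mathbb S\le C\log n\log(nd)$.

Let $\#A$ be the number of $\cI_b$-points in $A$. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl} imply that, with probability at least $1-8\mathbb Se^{-t/4}$,
\begin{equation}\label{eq:vc}
\#A\le2sP(A)+t\quad\text{and}\quad sP(A)\le2\#A+t\qquad\text{for all }A\in\mathcal C.
\end{equation}
Call the data of a tree \emph{typical} if \eqref{eq:vc} holds with $t=k/4$. By \eqref{eq:tuning}, this fails with probability smaller than any power of $n$. Every node $A$ has $\#A\ge k$, so for typical data
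\begin{equation}\label{eq:mass}
\#A/3\le sP(A)\le3\#A .
\end{equation}

\subsection{The Size of the Leaves}

In this section we fix typical data for one tree. Probabilities refer to the seed and, where relevant, to $U_0$.

\begin{lemma}\label{l:count}
Under Assumptions \ref{a:tree}--\ref{a:red}, the following hold.
\begin{enumerate}
\item[(i)] For $T\ge1$, the leaf containing $U_0$ has diameter above $Th$ with probability at most $CT^{-m(1-\eta)}$.
\item[(ii)] For $\delta\le h$, the cubes of the grid of mesh $\delta$ that meet two or more leaves have expected total volume at most $C\delta/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, diameters are measured in the maximum norm. Put $\delta_i=2^ih$ for $0\le i\le i^*$, where $i^*$ is the first index with $\delta_i\ge1$. Let $\cT_i$ be the partition obtained by stopping each branch at its first node with fewer than $2s\delta_i^m$ points. Then $\cT_0$ is the set of leaves and $\cT_{i^*}$ is the root. By balance, $|\cT_i|\le C\delta_i^{-m}$. For $l\le r$, at most $1+(r-l)m\log(2)/\omega$ generations separate $\cT_r$ from $\cT_l$. Define
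\[
Z_i=\delta_i^m\,\E\sum_{A\in\cT_i}(\text{number of cubes of mesh }\delta_i\text{ that meet }A).
\]
We bound the number of long nodes in terms of the $Z_i$, and then the $Z_i$ in terms of the number of long nodes.

\emph{Step 1: long nodes.} We claim that for $l\le r<i^*$,
\begin{equation}\label{eq:long}
\E\,\big|\{A\in\cT_l:\delta_r<\diam A\le2\delta_r\}\big|\le C\delta_r^{-m}Z_r\,2^{(r-l)m\eta}.
\end{equation}
Divide each cube of mesh $\delta_r$ into $K^m$ equal subcubes, and intersect them with $\cU$. Call two subcubes \emph{partners} if they contain points whose distance lies in $(\delta_r,2\delta_r]$. Each node counted in \eqref{eq:long} meets a pair of partners, and each subcube has boundedly many partners.

The $\varphi_j$ are uniformly Lipschitz. So if $K$ is a large enough constant, Assumption \ref{a:red}(i) shows that, for each pair of partners, all but $\nu$ covariates map them into disjoint intervals. A split on such a covariate leaves at most one child that meets both partners. By Assumption \ref{a:mtry}, a node that meets both therefore has, in conditional expectation, at most $1+q\nu/d\le e^{\omega\eta}$ children that do.

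Follow the tree from $\cT_r$ to $\cT_l$ one generation at a time, freezing nodes once they belong to $\cT_l$. The expected number of nodes meeting both partners grows by a factor of at most $C2^{(r-l)m\eta}$. Summed over all pairs, the expected initial number is at most $C\delta_r^{-m}Z_r$. This proves \eqref{eq:long}.

\emph{Step 2: divided cubes.} Fix $i$ and a mesh $\delta\le\delta_i$. For each split made in forming $\cT_i$, count the cubes of mesh $\delta$ that meet both children. Let $F_i(\delta)$ be $\delta^m$ times the expected total.

A cube that meets both children of $A$ also meets the level set along which $A$ is split. By Assumption \ref{a:red}(ii), there are at most $C(1+\diam A/\delta)^{m-1}$ such cubes. Each node of $\cT_l$ undergoes boundedly many splits on the way to $\cT_{l-1}$. Hence
\[
F_i(\delta)\le C\delta^m\sum_{l>i}\E\sum_{A\in\cT_l}(1+\diam A/\delta)^{m-1}.
\]
Fix an integer $t\ge1$. The nodes of $\cT_l$ with diameter at most $2^t\delta_l$ contribute at most $C2^{t(m-1)}\delta/\delta_l$. For $r\ge l+t$, by \eqref{eq:long}, those with diameter in $(\delta_r,2\delta_r]$ contribute at most
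\[
C\delta^m\,\delta_r^{-m}Z_r\,2^{(r-l)m\eta}\,(\delta_r/\delta)^{m-1}=C\,\frac{\delta}{\delta_l}\,2^{-(r-l)(1-m\eta)}Z_r .
\]
Since $m\eta<1$, we can sum over $r$ and $l$ to get
\begin{equation}\label{eq:F}
F_i(\delta)\le\frac{\delta}{\delta_i}\Big(C2^{t(m-1)}+C2^{-t(1-m\eta)}\max_{r>i}Z_r\Big),
\end{equation}
where $C$ does not depend on $t$.

\emph{Step 3: closing the recursion.} Each split increases the number of intersecting node--cube pairs by the number of cubes that meet both children. Thus $Z_i\le C+F_i(\delta_i)$. Choose $t$ so that $C2^{-t(1-m\eta)}\le1/2$ in \eqref{eq:F}. Then
\[
Z_i\le C+\tfrac12\max_{r>i}Z_r,\qquad Z_{i^*}\le C,
\]
and downward induction gives $\max_iZ_i\le C$. Part (ii) is now \eqref{eq:F} with $i=0$.

For part (i), each leaf has probability at most $6h^m$ by \eqref{eq:mass}. By \eqref{eq:long} with $l=0$, the leaf containing $U_0$ has diameter in $(\delta_r,2\delta_r]$ with probability at most $C2^{-rm(1-\eta)}$. Summing over $r$ completes the proof.
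\end{proof}

For index designs the nodes are convex, which gives much lighter tails.

\begin{lemma}\label{l:index}
For every $r>0$ there is $\tau>0$, depending only on $r$, $m$, $\omega$ and $f_+/f_-$, with the following property. Consider an index design with $q/d\le\tau$, under Assumptions \ref{a:tree} and \ref{a:mtry}. For every $u_0\in\cU$ and $T\ge1$, the leaf containing $u_0$ has diameter above $Th$ with probability at most $CT^{-r}$. The constant $C$ may depend on the design, but not on $u_0$.
\end{lemma}

\begin{proof}
Normalize $|a_j|=1$ and append the coordinate vectors as $a_{d+1},\dots,a_{d+m}$. The closure of a node has the form
\[
A=\{u:a_j\cdot u\in S_j\text{ for all }j\le d+m\},
\]
where the $S_j$ are closed intervals. At the root, $S_j=\R$ for $j\le d$ and $S_j=[0,1]$ for $j>d$. A split on covariate $j$ changes only $S_j$. Let $\Delta=\diam A$, and let $W_j\le|S_j|$ be the width of $A$ in direction $a_j$.

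\emph{Step 1: the shape of a node.} There is $c_1\in(0,m^{-1/2})$, depending only on the $a_j$, such that at most $m-1$ indices have $|S_j|<c_1\Delta$, and
\begin{equation}\label{eq:shape}
W_j\ge\min(|S_j|,c_1\Delta)\ \text{ for all }j,\qquad\vol A\asymp\Delta^m\prod_j\min(1,|S_j|/\Delta).
\end{equation}
To see this, note that general position gives $c_2>0$ such that every unit vector $v$ has $|a_j\cdot v|<c_2$ for at most $m-1$ indices. Take $v$ to be the direction of a diameter of $A$, with midpoint $z$. For each non-exceptional index, $W_j\ge c_2\Delta$, and $S_j$ contains the interval of radius $c_2\Delta/2$ around $a_j\cdot z$.

Let $\Gamma$ be a set of $m$ indices containing the exceptional ones, and let $(a_j^*)_{j\in\Gamma}$ be the basis dual to $(a_j)_{j\in\Gamma}$. If $c_1\le c_2$ is small enough, then $A$ contains the parallelepiped
\[
\Big\{z+\sum_{j\in\Gamma}y_ja_j^*:\ y_j\in(S_j-a_j\cdot z)\cap[-c_1\Delta,c_1\Delta]\Big\}.
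\]
Each $y_j$ ranges over an interval of length at least $\min(|S_j|,c_1\Delta)$. This gives both lower bounds in \eqref{eq:shape}. The upper bound on the volume follows from $W_j\le\min(|S_j|,\Delta)$ for $j\in\Gamma$, because the factors with $j\notin\Gamma$ are at least $c_2$.

\emph{Step 2: one split.} Use primes for quantities at a child. By balance and \eqref{eq:mass},
\[
\vol A'\ge m\kappa\vol A,\qquad\kappa=\frac{\omega f_-}{9mf_+}.
\]
Every section of the convex body $A$ orthogonal to $a_j$ has area at most $m\vol(A)/W_j$, since $A$ contains the two cones over that section. Hence $W_j'\ge\kappa W_j$. By \eqref{eq:shape}, a split on covariate $j$ therefore satisfies
\begin{equation}\label{eq:onecut}
|S_j'|\ge\kappa\min(|S_j|,c_1\Delta).
\end{equation}
Call the split \emph{thin} if $|S_j|<c_1\Delta$. By Step 1, a split is thin with conditional probability at most $mq/d$.

Define $\Psi(A)=\sum_j\log_+(\kappa c_1\Delta/|S_j|)$. Then $\Psi=0$ at the root, and by \eqref{eq:shape},
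\begin{equation}\label{eq:logvol}
\log\vol A=m\log\Delta-\Psi(A)+O(1).
\end{equation}
Put $\Lambda=\log(1/\kappa)$. First replace $S_j$ by $S_j'$ while keeping $\Delta$ fixed. By \eqref{eq:onecut}, this raises $\Psi$ by at most $\Lambda$ if the split is thin, and not at all otherwise. Then replace $\Delta$ by $\Delta'$. This raises no term, and lowers each term that stays positive by $\log(\Delta/\Delta')$. So whenever $\Psi(A')>0$,
\begin{equation}\label{eq:drift}
\log(\Delta/\Delta')+\Psi(A')\le\Psi(A)+\Lambda\,1\{\text{the split is thin}\}.
\end{equation}

\emph{Step 3: the end of the path.} Let $A_0$ be the leaf containing $u_0$, and let $A_*$ be the last node on the path to $A_0$ with $\Psi=0$. Define $i\ge1$ by $2^{i-1}k\le\#A_*<2^ik$. By \eqref{eq:mass} and \eqref{eq:logvol},
\[
\diam A_0\le\diam A_*\le C2^{i/m}h .
\]
Let $n_*$ be the number of thin splits between $A_*$ and $A_0$. Summing \eqref{eq:drift} and using \eqref{eq:logvol} gives $\log(\vol A_*/\vol A_0)\le m\Lambda n_*+O(1)$. Hence
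\[
n_*\ge\frac{i\log2}{m\Lambda}-C_1,
\]
where $C_1$ depends on the design.

All these splits occur after the path first reaches a node with fewer than $2^ik$ points, and at most $i/\omega$ splits remain from then on. For a fixed value of $i$, this is a stopping time. A union bound over the positions of the thin splits shows that this value has probability at most
\[
2^{i/\omega}(m\tau)^{i\log(2)/(m\Lambda)-C_1},
\]
provided $m\tau<1$. Since $\Lambda$ does not depend on the design, we can choose $\tau$, depending only on the stated quantities, so that this is at most $C2^{-ir/m}$. Summing over the $i$ with $C2^{i/m}>T$ proves the lemma.
\end{proof}

Let $\tau_0$ be the value of $\tau$ for $r=4\beta+1$. For tree $b$, put
\[
\rho_b=1+\frac{\diam(\text{leaf containing }u_0)}{h}.
\]
We always have $\rho_b\le Cn^{1/m}$, so atypical data contribute negligibly to its moments. Also $m(1-\eta)>m-1$. The two lemmas therefore give
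\begin{equation}\label{eq:rho}
\begin{aligned}
&\rho_b=O_p(1)&&\text{in all regimes,}\\
&\E\rho_b^{(2+\delta)\beta}\le C\ \text{ for small }\delta>0&&\text{in regimes (b) and (c),}\\
&\sup\nolimits_{u_0}\E\rho_b^{4\beta}\le C&&\text{in regime (c).}
\end{aligned}
\end{equation}

\subsection{Proof of Theorem \ref{t:rate} and Corollary \ref{c:cv}}

\paragraph{A norm adapted to the manifold.} For $\xi=(a,\theta)\in\R^{d+1}$, let
\[
\ell_\xi(u)=a+\theta\cdot(\varphi(u)-\varphi(u_0))/\sqrt d .
\]
Let $Q_\xi$ be its Taylor polynomial of degree $p$ at $u_0$, written in the variable $v=(u-u_0)/h$. By Cauchy--Schwarz and \eqref{eq:tuning},
\begin{equation}\label{eq:taylor}
|\ell_\xi(u)-Q_\xi(v)|\le L|\theta|h^\beta|v|^\beta\le C\lambda^{1/2}|\theta|\,|v|^\beta .
\end{equation}
Equip $\R^{d+1}$ with the inner product whose norm is
\[
\|\xi\|_*^2=\|Q_\xi\|^2+\lambda|\theta|^2 .
\]
Let $\psi(u)$ be the vector with $\langle\psi(u),\xi\rangle_*=\ell_\xi(u)$ for all $\xi$. By \eqref{eq:taylor},
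\begin{equation}\label{eq:psi}
\|\psi(u)\|_*\le C(1+|v|)^\beta,
\end{equation}
with $C$ independent of $d$. In particular, $\|\psi(U_i)\|_*\le C\rho_b^\beta$ for $i\in L_b$. Let $\widehat M$ be the self-adjoint operator with
\[
\langle\widehat M\xi,\xi\rangle_*=\sum_i\alpha_i\ell_\xi(U_i)^2+\lambda|\theta|^2 .
\]

\paragraph{The Gram matrix.} Call tree $b$ \emph{$R$-good} if its data are typical and $\rho_b\le R$. We claim that such a tree satisfies
\begin{equation}\label{eq:gram}
\frac1{|L_b|}\sum_{i\in L_b}\ell_\xi(U_i)^2+\lambda|\theta|^2\ge c_R\|\xi\|_*^2\qquad\text{for all }\xi .
\end{equation}
This is clear if $Q_\xi=0$. Otherwise, \eqref{eq:small} gives $t=t(R)>0$ such that the set of $u$ with $|v|\le R$ and $|Q_\xi(v)|\le t\|Q_\xi\|$ has probability at most $h^m/8$. By \eqref{eq:vc}, this set holds at most $k/2$ points of $\cI_b$. So at least half of the points in $L_b$ have $|Q_\xi|>t\|Q_\xi\|$. With \eqref{eq:taylor}, this gives
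\[
\frac{t^2}{2}\|Q_\xi\|^2\le\frac2{|L_b|}\sum_{i\in L_b}\ell_\xi(U_i)^2+CR^{2\beta}\lambda|\theta|^2,
\]
which proves \eqref{eq:gram}.

If at least half of the trees are $R$-good, then $\widehat M\succeq(c_R/2)I$. By \eqref{eq:rho} and Markov's inequality, this has probability arbitrarily close to one for large $R$, whatever the number of trees. Thus $\|\widehat M^{-1}\|=O_p(1)$.

\paragraph{The bias terms.} Since $J_p(u_0)$ has full row rank, there is $\theta_0$ with $|\theta_0|\le C/\varsigma(u_0)$ such that $J_p(u_0)\theta_0$ lists the derivatives of $\mu$ at $u_0$ of orders $1$ to $p$. Put $\xi_0=(\mu(u_0),\theta_0)$. Then $\mu$ and $\ell_{\xi_0}$ have the same Taylor polynomial of degree $p$, so
\[
|\mu(u)-\ell_{\xi_0}(u)|\le L(1+|\theta_0|)\,|u-u_0|^\beta .
\]
This is the step at which an affine function of $X$ does the work of a polynomial in $U$.

Write $\hat\xi=(\hat\mu,\hat\theta)$. The normal equations for \eqref{eq:llf} state that, for all $\xi=(a,\theta)$,
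\[
\langle\widehat M(\hat\xi-\xi_0),\xi\rangle_*=\sum_i\alpha_i\big(\e_i+\mu(U_i)-\ell_{\xi_0}(U_i)\big)\ell_\xi(U_i)-\lambda\,\theta_0\cdot\theta .
\]
Using \eqref{eq:psi} and $\lambda^{1/2}|\theta|\le\|\xi\|_*$, we obtain
\begin{equation}\label{eq:decomp}
\begin{gathered}
\hat\xi-\xi_0=\widehat M^{-1}(S+E),\qquad S=\sum_i\alpha_i\e_i\psi(U_i),\\
\|E\|_*\le C(1+|\theta_0|)\,\lambda^{1/2}\avg_b\rho_b^{2\beta}.
\end{gathered}
\end{equation}
By \eqref{eq:rho}, $\avg_b\rho_b^{2\beta}=O_p(1)$ in each regime. Hence $\|E\|_*=O_p(\lambda^{1/2})$.

\paragraph{The noise term.} Write $S=\avg_bS_b$, where $S_b=|L_b|^{-1}\sum_{i\in L_b}\e_i\psi(U_i)$. Condition on $u_0$ and on everything used to grow tree $b$. By honesty, the errors in $L_b$ remain independent and centered. So $S_b$ has conditional mean zero, and
\begin{equation}\label{eq:Sb}
\E\big[\|S_b\|_*^2\bigm| u_0,\ \text{inputs of tree }b\big]\le C\rho_b^{2\beta}/k .
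\end{equation}
In regime (a), each of the boundedly many $S_b$ is $O_p(k^{-1/2})$. In regimes (b) and (c), Jensen's inequality gives $\E\|S\|_*^2\le C/k$. No independence between $S$ and $\widehat M$ is needed.

\paragraph{Conclusion.} We have shown that $\|\hat\xi-\xi_0\|_*=O_p(k^{-1/2}+\lambda^{1/2})$. The coefficients of $Q_{\hat\xi-\xi_0}$ are $h^{|\gamma|}(\partial^\gamma\hat\ell-\partial^\gamma\mu)(u_0)/\gamma!$, so Theorem \ref{t:rate} follows.

For Corollary \ref{c:cv}, take the grid value $k\asymp n^{2\beta/(2\beta+m)}$. By Lemma \ref{l:index}, there is a fixed $R$ such that $\rho_b>R$ has probability at most $1/4$ given any typical data. In the complete forest, at least half of the trees are then $R$-good unless more than a quarter of the subsamples are atypical. By Markov's inequality, that event has probability $o(1/n)$, and on it the clipped error is bounded.

Off that event, \eqref{eq:decomp}, \eqref{eq:Sb} and the last line of \eqref{eq:rho} bound the mean squared error by $C/k$, uniformly in $u_0$. For bounded responses, hold-out selection among $G$ bounded estimators has risk at most twice the best risk plus $C(1+\log G)/n$ \cite[Theorem 7.1]{gkkw}. Here $G=O(\log n)$, and the corollary follows. \qed

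\subsection{Proof of Theorem \ref{t:sat}}

Part (i) is Theorem \ref{t:rate} at smoothness $\bar\beta$, combined with Proposition \ref{p:generic}(i). For part (ii), write $r=\beta^*$ and $\delta_n=n^{-1/(2r+m)}$.

Since $d<D_r$, there is an interior point at which $J_r$ has rank $d$. Choose a polynomial $\mu$ whose vector of derivatives of orders $1$ to $r$ at that point lies outside the column space of $J_r$, and scale it to lie in $\cH(\beta,L)$. By continuity there is a ball $O\subset\cU$ on which, for every affine function $\ell$ of $\varphi/\sqrt d$ with slope $\theta$,
\begin{equation}\label{eq:miss}
\max_{1\le|\gamma|\le r}|\partial^\gamma(\mu-\ell)|\ge c(1+|\theta|).
\end{equation}

\paragraph{Small leaves.} Suppose that $k\le n\delta_n^m=\delta_n^{-2r}$. At most $2Bk$ of the $w_i$ are nonzero, and they sum to one. Hence $\sum_iw_i^2\ge1/(2Bk)$. Because the split is shared, $\hat\mu$ is Gaussian given the test point and the inputs of all trees, with variance at least $\sigma^2\delta_n^{2r}/(2B)$. For small $c$, its error exceeds $c\delta_n^r$ with probability at least $1/2$.

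\paragraph{Large leaves.} Suppose that $k>n\delta_n^m$. Then $h\ge\delta_n$, and the data of all trees are typical with probability tending to one. Use the grid of mesh $\delta=c_3\delta_n$, and call a cube \emph{intact} if it lies in a single leaf of every tree. If $c_3$ is a small enough constant, Lemma \ref{l:count}(ii) shows that the intact cubes inside $O$ have expected total volume at least $\vol(O)/2$.

On an intact cube, the weights $\alpha_i$ do not depend on the test point. Moving the test point only reparametrizes the unpenalized intercept in \eqref{eq:llf}. So the predictions on the cube are the values of a single affine function $\ell$ of $\varphi/\sqrt d$.

Expand $\mu-\ell$ to order $r$ at the center $z$ of the cube, in the variable $(u-z)/\delta$. By \eqref{eq:miss}, the Taylor polynomial has norm at least $c\delta^r(1+|\theta|)$. The remainder is at most $C\delta^{r+1}(1+|\theta|)$. By \eqref{eq:small}, $|\mu-\ell|\ge c\delta^r$ on at least half of the cube. The error at $U_0$ therefore exceeds $c\delta_n^r$ with probability at least $f_-\vol(O)/4$. \qed

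\subsection{Proof of Theorem \ref{t:clt}}

The conditions imply $N\to\infty$ and $h\to0$. The coefficients of $\hat\mu$ are
\[
w_i=\alpha_i\big\langle\widehat M^{-1}\psi(u_0),\psi(U_i)\big\rangle_* ,
\]
and \eqref{eq:decomp} with $\lambda=o(1/N)$ gives
\begin{equation}\label{eq:lin}
\hat\mu-\mu(u_0)=\sum_iw_i\e_i+o_p(N^{-1/2}).
\end{equation}
We use Lyapunov's theorem together with its companion law of large numbers: under Lyapunov's condition, the sum of the squared summands divided by the total variance tends to one in probability.

\paragraph{Case (i).} Condition on the test point and the inputs of all trees. The $w_i$ are then fixed, and the errors that they multiply are independent and centered. We have $\sum_iw_i^2\ge1/(2Bk)$, and $\max_i|w_i|=O_p(1/k)$ by \eqref{eq:psi}. So Lyapunov's condition holds in probability, and
\[
\frac{\sum_iw_i\e_i}{(\sum_iw_i^2\e_i^2)^{1/2}}\Rightarrow N(0,1).
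\]
Moreover $\sum_iw_i^2=O_p(1/k)$, and $Y_i-\hat\mu-\e_i=o_p(1)$ uniformly over the $i$ with $w_i\ne0$. With \eqref{eq:lin}, this proves case (i).

\paragraph{Case (ii): reduction.} Decrease $\delta$ so that \eqref{eq:rho} applies. By Markov's inequality and Assumption \ref{a:curv}, it suffices to treat an arbitrary deterministic sequence of points $u_0$ along which $1/\varsigma(u_0)$ and $\E\rho_b^{(2+\delta)\beta}$ are bounded.

As in \cite{wa}, an average over the complete forest is a $U$-statistic of order $2s$. Let $V$ be a $U$-statistic of order $r$, with values in a Euclidean space, whose kernel has second moment at most $\zeta$. Let $\mathring V$ be its H\'ajek projection. The Hoeffding decomposition \cite{hoeffding,wa} gives
\begin{equation}\label{eq:ustat}
\E\|V-\E V\|^2\le(r/n)\,\zeta,\qquad\E\|V-\mathring V\|^2\le(r/n)^2\,\zeta .
\end{equation}

\paragraph{Replacing the Gram matrix.} Let $M=\E\widehat M$. By \eqref{eq:gram}, $M\succeq cI$. Apart from the deterministic ridge term, each tree contributes to $\widehat M$ an operator of Hilbert--Schmidt norm at most $C\rho_b^{2\beta}$. Truncating at $\rho_b\le T$ and applying \eqref{eq:ustat} gives
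\[
\E\|\widehat M-M\|\le CT^{2\beta}(s/n)^{1/2}+CT^{-\delta\beta}.
\]
Hence $\|\widehat M^{-1}-M^{-1}\|=o_p(1)$. By \eqref{eq:Sb} and \eqref{eq:ustat}, $\E\|S\|_*^2\le C/N$. Define the deterministic function
\[
g(u)=\langle M^{-1}\psi(u_0),\psi(u)\rangle_*,\qquad\text{so that}\quad|g(u)|\le C(1+|v|)^\beta .
\]
Then $\sum_iw_i\e_i=V+o_p(N^{-1/2})$, where $V=\sum_i\alpha_ig(U_i)\e_i$.

\paragraph{The H\'ajek projection.} Observation $i$ belongs to $\cI_b$ for a fraction $s/n$ of the trees, so $\alpha_i\le1/N$. By honesty, $\alpha_i$ does not depend on $\e_i$. Put
\[
K(u)=n\,\E[\alpha_1\mid U_1=u]\le h^{-m}.
\]
Then $\int KF\,dP=\E\sum_i\alpha_iF(U_i)$ for bounded $F$, and
\[
\mathring V=\sum_iT_i,\qquad T_i=K(U_i)g(U_i)\e_i/n .
\]
By \eqref{eq:ustat}, $\E(V-\mathring V)^2\le C(s/n)^2/k=o(1/N)$.

We next show that $\sigma_n^2=\Var\mathring V$ is of exact order $1/N$. The upper bound follows from $K\le h^{-m}$, $\int Kg^2dP\le C$ and $N=nh^m$. For the lower bound, take $\xi=(1,0)$, so that $\ell_\xi\equiv1$ and the ridge term vanishes. Then
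\[
\int Kg\,dP=\langle M^{-1}\psi(u_0),M\xi\rangle_*=1 .
\]
The region $|v|>R$ contributes at most $C\,\E[\rho_b^\beta1\{\rho_b>R\}]$ to this integral, which is below $1/2$ for a large constant $R$. Cauchy--Schwarz on the region $|v|\le R$ then gives $\int K^2g^2dP\ge ch^{-m}$, so $\sigma_n^2\ge c/N$.

Finally,
\[
\sum_i\E|T_i|^{2+\delta}\le CN^{-1-\delta}\int K|g|^{2+\delta}dP\le CN^{-1-\delta}=o(\sigma_n^{2+\delta}).
\]
Hence $(\hat\mu-\mu(u_0))/\sigma_n\Rightarrow N(0,1)$, and $\sum_iT_i^2/\sigma_n^2\to1$ in probability.

\paragraph{The variance estimate.} It remains to show that the vectors $(w_i(Y_i-\hat\mu))_i$ and $(T_i)_i$ are at squared distance $o_p(1/N)$. We pass from one to the other in three steps.

First, $w_i^2\le O_p(1/N)\,\alpha_i\|\psi(U_i)\|_*^2$ uniformly in $i$, and $\mu$ is bounded and Lipschitz. Hence
\[
\sum_iw_i^2(Y_i-\hat\mu-\e_i)^2\le O_p(1/N)\,\avg_b\rho_b^{2\beta}\big(\min(1,h\rho_b)^2+(\hat\mu-\mu(u_0))^2\big).
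\]
This is $o_p(1/N)$, because $h\to0$ and $\rho_b^{2\beta}$ is uniformly integrable.

Second,
\[
\sum_i(w_i-\alpha_ig(U_i))^2\e_i^2\le\frac CN\,\|\widehat M^{-1}-M^{-1}\|^2\sum_i\alpha_i\|\psi(U_i)\|_*^2\,\e_i^2=o_p(1/N),
\]
since the last sum has bounded expectation.

Third, given $U_1$, the variable $(n/s)\alpha_1$ is a $U$-statistic of order $2s-1$ in the other observations. Its kernel lies in $[0,1/k]$ and has mean $K(U_1)/s$. By \eqref{eq:ustat},
\[
\Var(\alpha_1\mid U_1)\le2\,(s/n)^3\,\frac{K(U_1)}{sk},
\]
and so
\[
\E\sum_i\big(\alpha_ig(U_i)\e_i-T_i\big)^2\le\frac{Cs}{nN}\int Kg^2dP=o(1/N).
\]
Thus $\hat\sigma/\sigma_n\to1$ in probability. \qed

\subsection{Proof of Proposition \ref{p:generic}}

\paragraph{Generic maps.} For fixed $u$ and $r\le\beta^*$, the matrix $J_r(u)$ is a surjective affine function of the polynomial coefficients. So it has maximal rank for almost all coefficients, and Fubini's theorem gives the claim about ranks. If $\beta\le\beta^*$, then $p<\beta^*$, so $D_p\le d$ and Assumption \ref{a:curv} follows.

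For Assumption \ref{a:red}(i) we use the standard proof of Whitney's embedding theorem in its almost-everywhere form \cite{syc}. Fix a set $\Gamma$ of $2m+1$ coordinates. Fix all coefficients except the $(2m+1)\times m$ matrix $A$ of their linear terms, and let $A$ range over a bounded set. On the compact set of $(u,v,t)$ with $|v|=1$, $t\ge0$ and $u,u+tv\in\cU$, define
\[
F(u,v,t)=\int_0^1D\varphi_\Gamma(u+ytv)\,v\,dy=F_0(u,v,t)+Av .
\]
This map is Lipschitz, and its domain has a $\delta$-net of size $O(\delta^{-2m})$. If $F$ has a zero, then $|F|\le C\delta$ at a point of the net. At any one point, this holds only for a set of matrices $A$ of measure $O(\delta^{2m+1})$. Letting $\delta\to0$ shows that, for almost every $A$, the map $F$ has no zero and so is bounded away from zero.

Since $\varphi_\Gamma(u+tv)-\varphi_\Gamma(u)=tF(u,v,t)$, every set of $2m+1$ coordinates contains one with $|\varphi_j(u)-\varphi_j(u')|\ge c_0|u-u'|$. We may therefore take $\nu=2m$, and $\eta=2mq/(\omega d)<1/m$.

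For Assumption \ref{a:red}(ii), Sard's theorem shows that for almost every linear term, $\varphi_j$ has only nondegenerate critical points. By the implicit function theorem and the Morse lemma, $\cU$ is then covered by finitely many bi-Lipschitz charts in which $\varphi_j$ is a nonconstant polynomial of degree at most two. Within a ball of radius $\Delta\ge\delta$, the $\delta$-neighborhood of a level set of such a polynomial has volume at most $C\delta\Delta^{m-1}$ \cite{wongkew}. This gives the covering bound.

\paragraph{Random index designs.} General position holds almost surely. The level sets lie in hyperplanes, and the derivatives of each order are uniformly bounded. Also $|\varphi_j(u)-\varphi_j(u')|\ge c|a_j\cdot(u-u')|$. By the uniform law of large numbers, the fraction of indices with $|a_j\cdot v|<t$ converges uniformly over unit vectors $v$, and its limit tends to zero as $t\to0$. Taking $t$ small in terms of $q$, $\omega$ and $m$ gives Assumption \ref{a:red}.

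Similarly, $J_p(u)J_p(u)^T$ converges to its expectation uniformly in $u$, and that expectation is continuous in $u$. It remains to show that it is nonsingular. A null vector $(c_\gamma)$ would satisfy
\[
\sum_{r=1}^p\tanh^{(r)}(a\cdot u+b)\sum_{|\gamma|=r}c_\gamma a^\gamma=0
\]
for all unit vectors $a$ and all $b\in[0,1]$. The function $\tanh^{(r)}$ is a polynomial of degree $r+1$ in $\tanh$, so these functions of $b$ are linearly independent. Each inner sum therefore vanishes on the sphere, and by homogeneity every $c_\gamma$ is zero. \qed

\end{document}
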